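\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}

\title{SGD Weight Distributions of Deep Neural Networks:\\ A Sharp Threshold for the Rainbow Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network trained from a random start has random weights, and little is known about their joint distribution. The rainbow hypothesis of \cite{GMRM} asserts that, once each layer is rotated to match the layers below it, the layers are independent and the neurons within a layer are i.i.d. In this paper, we determine when stochastic gradient descent (SGD) produces this structure, for smooth networks of any fixed depth trained for any fixed number of steps. Let $n$ be the width and $\eps$ the strength of feature learning, so that $\eps=n^{-1/2}$ is the kernel scaling and constant $\eps$ is the maximal update scaling. We show that the structure is present, in total variation, if $\eps\ll n^{-1/8}$. If $n^{-1/8}\ll\eps\le\eps_0$, with $\eps_0$ a constant, the law of the weights is asymptotically singular to every law with conditionally i.i.d.\ neurons. At constant $\eps$ this failure is also visible in operator norm. Independence of the layers without rotations has a different threshold, $n^{-1/4}$.
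\end{abstract}

\tableofcontents

\section{Introduction}

A trained neural network inherits the randomness of its initialization. With one hidden layer, mean field theory shows that the neurons behave like independent draws from a law that solves a transport equation \cite{MMN}. Luo, Wang and Fung \cite{LWF} approached two hidden layers by conditioning on the first and treating its output as the input of a shallow network. They obtained one transport equation per layer, argued that the layers are asymptotically independent, and checked this with Hoeffding's test. Other multilayer mean field limits are developed in \cite{AOY,NP}.

We carry this theme of independent layers to a question raised later. Guth, M\'enard, Rochette and Mallat \cite{GMRM} model the joint law of trained weights by two assumptions: layers depend on each other only through rotations, and neurons are i.i.d.\ given the preceding layers. This \emph{rainbow hypothesis} explains why independent training runs learn the same kernels, and it has served as a model of trained weights in generalization theory \cite{SDCL}. The evidence for it is numerical. To our knowledge it has been neither derived from the SGD dynamics nor refuted. The infinite-width theory of training \cite{JGH,YH,BP} describes averages over neurons. It confirms that kernels converge, but the hypothesis concerns the joint law of about $n^2$ weights per layer.

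Let $\eps$ be the order of the change that training makes to a preactivation. We prove that the hidden weights pass through three regimes, all in total variation.
\begin{center}
\begin{tabular}{l|l}
$\eps\ll n^{-1/4}$ & The layers are independent and cannot be told from an initialization.\\
$n^{-1/4}\ll\eps\ll n^{-1/8}$ & The layers are dependent, but both rainbow assumptions hold.\\
$n^{-1/8}\ll\eps\le\eps_0$ & Every model with conditionally i.i.d.\ neurons fails.
\end{tabular}
\end{center}
The constant $\eps_0$ does not depend on the width, so the hypothesis is false under the maximal update scaling of \cite{YH}. The cause is a negative correlation of order $\eps^4/n$ between distinct neurons, which conditionally i.i.d.\ neurons cannot have.

Like \cite{LWF}, we treat each layer conditionally on those below, but rely on none of its theorems. We also use Moser's interpolation method \cite{Moser}, Gaussian integration by parts \cite{Nualart}, Hoeffding's decomposition \cite{Hoeffding}, and tensor programs \cite{Yang,GY}. Section 2 sets up the model and the hypothesis. Section 3 builds the tools and then proves the two thresholds.

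\section{Neural networks, SGD and rainbow laws}

Fix an input dimension $d$ and a number $L\ge2$ of hidden layers. The weights are $\theta=(\omega,a)$, where $a\in\R^n$ is the output layer and $\omega=(G^1,\dots,G^L)$ collects the hidden layers. Here $G^1\in\R^{n\times d}$, and for $\ell\ge2$ we have $G^\ell\in\R^{n\times n}$ and $W^\ell=G^\ell/\sqrt n$. Rows $G^\ell_i,W^\ell_i$ are treated as column vectors. Set
\[
h^1(x)=G^1x,\qquad z^\ell(x)=\phi(h^\ell(x)),\qquad h^{\ell+1}(x)=W^{\ell+1}z^\ell(x),\qquad F(x;\theta)=a\cdot z^L(x).
\]
Functions and products of vectors are taken coordinatewise, and $\langle u,v\rangle=u\cdot v/n$. The following assumption is in force throughout. It covers tanh, softplus and GELU.

\begin{assump}\label{A1}
The activation $\phi$ is smooth and not affine, and each of its derivatives of order at least one is bounded. In particular, $\phi$ is not a polynomial.
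\end{assump}

The initialization $\theta_0$ has i.i.d.\ $N(0,1)$ entries. As in \cite{COB,GSJW}, the prediction is centered and scaled:
\[
\hat y(x;\theta)=\frac{F(x;\theta)-F(x;\theta_0)}{n\eps},\qquad n^{-1/2}\le\eps\le1 .
\]
Fix examples $(x_t,y_t)$ and numbers $\eta_t>0$ for $1\le t\le T$, and write $F_t=F(x_t;\cdot)$. SGD on the loss $\frac12(y-\hat y)^2$ with step sizes $n\eps^2\eta_t$ reads
\begin{equation}\label{sgd}
\theta_t=\theta_{t-1}+\eps\, r_t\nabla F_t(\theta_{t-1}),\qquad r_t=\eta_t\big(y_t-\hat y(x_t;\theta_{t-1})\big).
\end{equation}
The prediction moves by order one for every $\eps$. The choice $\eps=n^{-1/2}$ is the neural tangent scaling, and constant $\eps$ is the maximal update scaling. We study the law $\mu$ of the trained hidden weights $\omega_T$. The law of $\omega_0$ is denoted by $\gamma$.

We use two classes of laws for $\omega$.
\begin{itemize}
\item The class $\mathcal R$ expresses the two rainbow assumptions. A law belongs to it if $G^1=B^1$ and $G^\ell=B^\ell A^{\ell-1}$ for $\ell\ge2$, where $B^1,\dots,B^L$ are independent, each $B^\ell$ has i.i.d.\ rows, and $A^{\ell-1}$ is an orthogonal matrix determined by $G^{<\ell}=(G^1,\dots,G^{\ell-1})$.
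\item The larger class $\mathcal I$ consists of all laws under which the rows of $G^L$ are i.i.d.\ given $G^{<L}$.
\end{itemize}
In \cite{GMRM}, the rotation is specifically the Procrustes alignment of the activations with a feature map in a Hilbert space. All those models lie in $\mathcal I$, so our negative results apply to them as defined there. Our positive result is for $\mathcal R$. Its row laws may depend on $n$, and its rotations align finitely many vectors built from the activations and their derivatives. We do not address the rotation assumption in isolation, nor training times that grow with $n$.

Constants may depend on $d,L,T,\phi$, the data and the $\eta_t$, but not on $n$ or $\eps$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms and $\|\cdot\|_p$ for $L^p$ norms. The distance $\TV$ between random elements is the distance between their laws.

\section{Theoretical Work}

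\subsection{Theoretical Framework}

\subsubsection{Tame Quantities}

From now on $\theta=(\omega,a)$ is the initialization, and $\xi_1,\xi_2,\dots$ are independent copies of it. For a vector field $X$, let $\delta X=\theta\cdot X-\tr\nabla X$, so that $\E[\nabla f\cdot X]=\E[f\,\delta X]$. Write $D_Y$ for the derivative in $\theta$ along $Y$.

A function is \emph{polynomially smooth} if it and all its derivatives grow at most polynomially. A \emph{parameter} is a deterministic number in a fixed bounded interval. It may depend on $n$, and all bounds are uniform in the parameters. A random vector in $\R^n$ is \emph{tame} if it is produced by a finite recipe, independent of $n$, from the following rules.
\begin{itemize}
\item[(V1)] Take a column of the first block, or the output block, of $\theta$ or of some $\xi_j$. Or take $c\mathbf 1$ for a parameter $c$.
\item[(V2)] Apply a polynomially smooth function coordinatewise to earlier vectors.
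\item[(V3)] Form $Mv$ or $M^\top v$, where $\sqrt n M$ is a square block of $\theta$ or of some $\xi_j$.
\item[(V4)] Form $\langle v,\mathbf 1\rangle\mathbf 1$.
\item[(V5)] Take the expectation over some Gaussian blocks, or integrate over a parameter.
\end{itemize}
A \emph{tame scalar} is $\langle v,\mathbf 1\rangle$ with $v$ tame. A \emph{tame field} is an element of the weight space whose output block and first-block columns are tame vectors, and whose square blocks are finite sums of terms $n^{-1/2}pq^\top$ with $p,q$ tame, possibly integrated as in (V5).

Rules (V1)--(V4) define tensor programs, for which moment bounds of the following kind are due to Golikov and Yang \cite{GY}. We need (V5) as well, so we give a proof.

\begin{lemma}\label{tame}
Let $v$ be a tame vector, $c$ a tame scalar, and $X,Y$ tame fields.

(a) Tameness is preserved by differentiating in a parameter, by $D_Y$, $D_\theta$ and $D_{\xi_j}$, by substituting $\theta+Y$ for $\theta$, and by substituting a tame scalar for a parameter. In particular, Taylor remainders in a parameter are tame.

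(b) The field $\nabla(nc)$ and the scalars $X\cdot Y/n$ and $\delta X/n$ are tame.

(c) For every $p<\infty$, we have $\max_i\|v_i\|_p\le C$ and $\|c-\E c\|_p\le Cn^{-1/2}$. Each of $|X|$, $|\nabla X|$, $|\nabla^2X|$ and $\delta X$ has $L^p$ norm at most $C\sqrt n$.
\end{lemma}

\begin{proof}
Rename the variables integrated in (V5) so that they occur nowhere else. Part (a) follows by induction on the recipe and the chain rule. The only point to note is that adding $n^{-1/2}pq^\top$ to the block $\sqrt nM$ adds the tame vector $\langle q,v\rangle p$ to $Mv$.

For (b), a similar induction shows that $(\nabla v)^\top w$ is a tame field for every tame $w$. For instance, if $v=W^\ell u$, it is $(\nabla u)^\top W^{\ell\top}w$ plus $n^{-1/2}wu^\top$ in block $\ell$. Taking $w=\mathbf1$ gives the claim for $\nabla(nc)$. The scalars $X\cdot Y/n$, $X\cdot\theta/n$ and $X\cdot\xi/n$ are tame by inspection. Finally, $\tr\nabla X=\E_\xi[\xi\cdot D_\xi X]$ for a fresh copy $\xi$.

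For (c), call a family of random variables bounded if the Hilbert--Schmidt norms of its derivatives of each order $k\ge0$, in all the Gaussian variables, are uniformly bounded in each $L^p$. Let $\partial_1,\dots,\partial_m$ be operators $\sqrt n\,\partial/\partial G_{jk}$, for arbitrary entries of square blocks. We claim that the family $\partial_1\cdots\partial_mv_i$ is bounded for each $m\ge0$. This is clear for (V1). It is preserved by (V2) through H\"older's inequality, and by (V4) and (V5) through convexity. For (V3), with $M=G/\sqrt n$ and $e_{ij}$ the coordinate vectors of that block,
\[
(Mv)_i=\delta\Big(n^{-1/2}\sum_jv_je_{ij}\Big)+\frac1n\sum_j\sqrt n\,\frac{\partial v_j}{\partial G_{ij}} .
\]
Meyer's inequality says that $\delta$ maps the Gaussian Sobolev space $\mathbb D^{k+1,p}$ into $\mathbb D^{k,p}$, for $1<p<\infty$, with a norm independent of the dimension \cite[Section 1.5]{Nualart}. So both terms are bounded. Moreover, $\partial_1\cdots\partial_m(Mv)_i$ is $(M\partial_1\cdots\partial_mv)_i$ plus at most $m$ derivatives of order $m-1$ of coordinates of $v$. The same argument applies to these terms, and to $M^\top$. This proves the claim.

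The bound on $|X|$ follows. So do the bounds on its derivatives, since $|\nabla X|^2=\E_\xi|D_\xi X|^2$ and $|\nabla^2X|^2=\E_{\xi,\xi'}|D_\xi D_{\xi'}X|^2$. Meyer's inequality then bounds $\delta X$. By (b), the gradient of $c$ in each Gaussian copy is $O(n^{-1/2})$ in $L^p$, and the Gaussian Poincar\'e inequality in $L^p$ bounds $c-\E c$.
\end{proof}

We record two standard Gaussian facts, both valid for singular covariances. Let $f$ be polynomially smooth. First, $\Lambda(\Sigma)=\E f(N(0,\Sigma))$ satisfies, along any smooth path of covariance matrices,
\begin{equation}\label{price}
\frac{d}{ds}\Lambda(\Sigma_s)=\frac12\E\tr\big(\Sigma_s'\nabla^2f(N(0,\Sigma_s))\big).
\end{equation}
Hence, if $\Sigma$ has fixed size and its entries are tame scalars, Lemma \ref{tame}(c) gives
\begin{equation}\label{lin}
\Lambda(\Sigma)=\Lambda(\E\Sigma)+\sum_{j,k}c_{jk}(\Sigma-\E\Sigma)_{jk}+O_{L^2}(1/n),
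\end{equation}
with bounded deterministic $c_{jk}$. Second, for $u'\sim N(0,Q)$, the Stein equation is solved by Mehler's formula:
\begin{equation}\label{stein}
\chi(u)=\int_0^1\E\nabla f\big(su+\sqrt{1-s^2}\,u'\big)ds
\quad\Longrightarrow\quad u\cdot\chi(u)-\tr(Q\nabla\chi(u))=f(u)-\E f(u').
\end{equation}

\subsubsection{Comparing Joint Distributions}

In the next lemma all quantities are functions of $\theta$ and of parameters.

\begin{lemma}\label{tv}
Let $\Psi_s=\theta+\kappa K_s$ for $0\le s\le1$, with $K_s$ tame and $0\le\kappa\le n^{-1/8}$. Suppose that
\[
\partial_s\Psi_s=\nabla\Psi_s\,Y_s+\lambda\sum_jc_{j,s}Z_{j,s},
\]
where $0\le\lambda\le1$, the sum has a fixed number of terms, and the fields $Y_s,Z_{j,s}$ and scalars $c_{j,s}$ are tame. Then
\[
\TV(\Psi_0,\Psi_1)\le\sup_s\|\delta Y_s\|_1+C\lambda\Big(1+\sqrt n\sup_{j,s}\|c_{j,s}\|_2\Big)+\frac Cn .
\]
In particular, for tame $K,Z$ and $0\le\lambda\le\kappa$,
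\begin{equation}\label{tvsimple}
\TV(\theta+\kappa K,\ \theta+\kappa K+\lambda Z)\le\lambda\|\delta Z\|_1+C\kappa\lambda\sqrt n+\frac Cn\le C'\lambda\sqrt n+\frac Cn .
\end{equation}
\end{lemma}

\begin{proof}
Put $J=-\kappa\nabla K_s$, so that $\nabla\Psi_s=I-J$. The quantity $|J^8|^2=\E_\xi|J^8\xi|^2$ is a tame scalar times $\kappa^{16}n\le1/n$. Let $\vartheta_s\in[0,1]$ be a smooth function of $|J^8|^2$ that equals $1$ below $1/8$ and $0$ above $1/4$. The event $|J^8|^2\ge1/8$ has probability smaller than any power of $n$. On the support of $\vartheta_s$,
\[
(\nabla\Psi_s)^{-1}=(I+J+\dots+J^7)(I-J^8)^{-1},
\]
and this matrix and its gradient are bounded in every $L^p$ by a fixed power of $n$.

For a smooth compactly supported $f$ with $|f|\le1$, integration by parts gives
\[
\frac d{ds}\E[\vartheta_sf(\Psi_s)]=\E\Big[f(\Psi_s)\Big(\partial_s\vartheta_s+\delta\big(\vartheta_s(\nabla\Psi_s)^{-1}\partial_s\Psi_s\big)\Big)\Big].
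\]
Terms containing a derivative of $\vartheta_s$ contribute $O(1/n)$, as does removing $\vartheta_s$ at $s=0,1$. The field $Y_s$ contributes at most $\|\delta Y_s\|_1$. For each remaining term $cZ$, write
\[
(\nabla\Psi_s)^{-1}Z=Z'+(\nabla\Psi_s)^{-1}J^mZ,\qquad Z'=\sum_{k<m}J^kZ .
\]
Since $J^mZ$ is $\kappa^m$ times a tame field, the second part contributes $O(1/n)$ for a large fixed $m$. The field $Z'$ is tame, so $\delta(cZ')=c\,\delta Z'-\nabla c\cdot Z'$ has $L^1$ norm at most $C\sqrt n\|c\|_2+C$. This proves the first bound.

For \eqref{tvsimple}, interpolate linearly and write $\lambda Z=\nabla\Psi_s(\lambda Z)-\kappa\lambda D_ZK_s$.
\end{proof}

\subsubsection{Marginal Distribution of the Hidden Layers}

For $\rho\in\R^T$, let $\Phi_{\eps,\rho}(\theta)$ be the result of \eqref{sgd} with $r_t$ replaced by $\rho_t$. We regard $\eps\in[-1,1]$ and $\rho$ as separate parameters. Then $\theta_T=\Phi_{\eps,r}(\theta)$. By induction, $\theta_t=\theta+\eps K_t$ with $K_t$ and $r_t$ tame, because
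\[
\hat y(x_t;\theta_{t-1})=\frac1n\int_0^1\nabla F_t(\theta+s\eps K_{t-1})\cdot K_{t-1}\,ds .
\]
Put $\bar r=\E r$. The reflection $\iota(\omega,a)=(\omega,-a)$ changes the sign of $F_t$, so
\begin{equation}\label{parity}
\Phi_{-\eps,\rho}\circ\iota=\iota\circ\Phi_{\eps,\rho}.
\end{equation}

Expand the hidden part of $\Phi_{\eps,\rho}$ as $\omega+\eps X_1+\eps^2X_2+\cdots$. With $z_{t,i}=z^L_i(x_t)$ and derivatives taken in $\omega$, direct computation gives
\begin{align}
\E_a[X_1\otimes X_1]&=\sum_i\sum_{s,t}\rho_s\rho_t\nabla z_{s,i}\otimes\nabla z_{t,i},\nonumber\\
\E_aX_2&=\sum_i\sum_{s<t}\rho_s\rho_t\big(\nabla^2z_{t,i}\nabla z_{s,i}+z_{s,i}\nabla z_{t,i}\big).\label{X12}
\end{align}
For polynomially smooth $f(\omega)$, the coefficient of $\eps^2$ in $\E f(\Phi_{\eps,\rho})$ is therefore $\E[fH]$, where
\begin{equation}\label{H}
H=\delta(\E_aX_2)+\tfrac12\delta^2\big(\E_a[X_1\otimes X_1]\big)
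\end{equation}
and $\delta^2$ is the adjoint of $\nabla^2$. Note that $H$ is a sum over $i$ of functions of $(G_i^L,G^{<L})$.

\begin{proposition}\label{normal}
Let $\eps\le n^{-1/8}$ and $\rho=\bar r$. There is a tame field $\bar X(\omega)$ with $\delta\bar X=H$ such that
\[
\TV(\omega_T,\ \omega+\eps^2\bar X)\le C(\eps+\sqrt n\,\eps^4).
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{tv} to $\Psi_s=\Phi_{\eps,\bar r+s(r-\bar r)}$. Here $\partial_s\Psi_s=\eps\sum_t(r_t-\bar r_t)Z_{t,s}$ with tame $Z_{t,s}$, and $\|r_t-\bar r_t\|_2\le Cn^{-1/2}$. So replacing $r$ by $\rho=\bar r$ costs at most $C\eps$.

We now change the initialization by maps that almost preserve its law. Let $Y$ be tame with $\delta Y=0$, let $k\in\{1,2,3\}$, and set
\[
E_s=\sum_{j=0}^3\frac{(s\eps^k)^j}{j!}D_Y^j\theta .
\]
Then
\begin{equation}\label{flow}
\partial_sE_s=\nabla E_s\,(\eps^kY)-\tfrac16s^3\eps^{4k}D_Y^4\theta .
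\end{equation}
Lemma \ref{tv} gives $\TV(E_1,\theta)\le C\sqrt n\eps^4+C/n$. Composing any map on the right with $E_1$ changes its law by no more than this.

Suppose the current map has the form $\theta+\eps\cdot(\text{tame})$, satisfies \eqref{parity}, and has hidden coefficient $X_k$ at order $\eps^k$. Then $X_k\circ\iota=(-1)^kX_k$. Put $X^\circ=X_k-\E_aX_k$. The function $\delta X^\circ$ has mean zero in $a$. Apply \eqref{stein} to it in the variable $a$, with $Q=I_n$. This gives a vector $B$ whose divergence in $a$ is $\delta X^\circ$, and $B$ is tame by Lemma \ref{tame} (write $s=\cos t$ in the integral). Thus
\[
Y=(-X^\circ,B)
\]
is tame, $\delta Y=0$, and $Y\circ\iota=(-1)^k\iota Y$. Composition with the corresponding $E_1$ preserves \eqref{parity}, leaves the coefficients of order less than $k$ unchanged, and replaces $X_k$ by $\E_aX_k$.

Do this for $k=1,2,3$ in turn. Since $\E_aX_k=0$ for odd $k$, the hidden part becomes $\omega+\eps^2\bar X(\omega)+\eps^4Z$, with $\bar X$ and $Z$ tame. By \eqref{tvsimple}, dropping the last term costs $C\sqrt n\eps^4+C/n$. As $1/n\le\eps$, the bound follows.

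Finally, fix $n$ and $\rho$ and let $\eps\to0$. By \eqref{flow}, each composition changes the expectation of a smooth compactly supported $f(\omega)$ by $O(\eps^4)$. Comparing coefficients of $\eps^2$ gives $\E[f\,\delta\bar X]=\E[fH]$.
\end{proof}

\subsubsection{Conditional Distribution of Each Layer}

The field $\bar X$ couples all the neurons. By \eqref{tvsimple}, however, only its divergence matters to leading order. We now reproduce that divergence with one transport per layer, acting on each neuron separately given the layers below.

\begin{proposition}\label{layers}
There are polynomially smooth maps $\chi^1,\dots,\chi^L$, depending on parameters, and for $\ell\ge2$ a matrix $\bar b^\ell(G^{<\ell})$ with a fixed number of tame columns, such that the tame field $X'$ with rows
\begin{equation}\label{rows}
(X')^1_i=\chi^1(G^1_i),\qquad (X')^\ell_i=n^{-1/2}\,\bar b^\ell\,\chi^\ell\big(\bar b^{\ell\top}W_i^\ell\big)
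\end{equation}
satisfies $\|\delta X'-H\|_2\le C$.
\end{proposition}

\begin{proof}
A \emph{forward vector of level $1$} is a polynomially smooth coordinatewise function of the first-block columns of $\omega,\xi_1,\xi_2,\dots$. A forward vector of level $\ell\ge2$ is a vector
\begin{equation}\label{fwd}
v=f(M_1b_1,\dots,M_kb_k),
\end{equation}
where $f$ is polynomially smooth, the $b_j$ are forward vectors of level $\ell-1$, and each $\sqrt nM_j$ is the $\ell$th block of one of $\omega,\xi_1,\xi_2,\dots$. The functions may depend on parameters.

By the chain rule, any derivative tensor of $z^\ell(x_t)$, evaluated on directions chosen from $\omega,\xi_1,\xi_2,\dots$, is a forward vector of level $\ell$. By \eqref{X12} and \eqref{H}, the $i$th summand of $H$ is a linear combination of products $\nabla^jz_{s,i}\otimes\nabla^kz_{t,i}$ in which every slot is contracted either with $\omega$ or with another slot. A contraction of two slots is obtained by inserting the same fresh $\xi$ in both and averaging. Hence
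\[
H=\E_\xi\sum_iv_i^L
\]
for a forward vector $v^L$ of level $L$, where $\E_\xi$ integrates all the copies.

\emph{Separating the layers.} Let $v^\ell$ have the form \eqref{fwd}. Given the blocks below $\ell$ of $\omega$ and of all the copies, its coordinates are i.i.d. Their mean is $\Lambda(\Sigma)$, with $\Sigma_{jk}=\langle b_j,b_k\rangle\mathbf 1\{M_j=M_k\}$. By \eqref{lin},
\[
\sum_iv^\ell_i=\sum_i\big(v_i^\ell-\Lambda(\Sigma)\big)+\sum_iv_i^{\ell-1}+\text{const}+O_{L^2}(1),
\]
where $v^{\ell-1}=\sum_{j,k}c_{jk}\mathbf 1\{M_j=M_k\}b_jb_k$ is a forward vector of level $\ell-1$. Iterate down to level $1$, apply $\E_\xi$, and use $\E H=0$. With $w^\ell=\E_\xi v^\ell$, we obtain
\begin{equation}\label{hajek}
H=\sum_\ell\sum_i\big(w_i^\ell-\E[w_i^\ell\mid G^{<\ell}]\big)+O_{L^2}(1).
\end{equation}
Each $w_i^\ell$ is a function of $(G_i^\ell,G^{<\ell})$.

\emph{Reducing to finitely many directions.} Fix $\ell\ge2$ and $i$. Let $\bar b$ have columns $\bar b_j=\E_\xi b_j$, and put
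\[
u=\bar b^\top W_i^\ell,\qquad e_j=(M_jb_j)_i-\mathbf 1\{M_j=W^\ell\}\,u_j .
\]
Then $v_i^\ell=\tilde f(u,e)$ for a polynomially smooth $\tilde f$. Let $e'$ be defined like $e$, from an independent set of copies. Given all blocks below $\ell$, the vector $(u,e,e')$ is centered Gaussian, with a covariance $\Sigma$ whose entries are tame scalars. The cross-covariances between $u$, $e$ and $e'$ are zero or of the forms
\[
\langle\bar b_j,b_k-\bar b_k\rangle,\qquad\langle\bar b_j,b'_k-\bar b_k\rangle,\qquad\langle b_j-\bar b_j,b_k'-\bar b_k\rangle .
\]
All have mean zero, so $u,e,e'$ are independent under the covariance $\E\Sigma$. Let $\bar f(u)$ be the average of $\tilde f(u,e)$ over $e$ under that covariance. Then
\[
\E\big(w_i^\ell-\bar f(u)\big)^2=\E\big[(\tilde f(u,e)-\bar f(u))(\tilde f(u,e')-\bar f(u))\big]=O(1/n),
\]
because in \eqref{lin} the constant term vanishes and the linear term has mean zero.

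\emph{Constructing the field.} Let $Q=\bar b^\top\bar b/n$, and let $\chi^\ell$ solve \eqref{stein} for $\bar f$ and the covariance $\E Q$. Row $i$ of layer $\ell$ contributes
\[
u\cdot\chi^\ell(u)-\tr(Q\nabla\chi^\ell(u))=w_i^\ell+\text{const}+O_{L^2}(n^{-1/2})
\]
to $\delta X'$. The left side has mean zero given $G^{<\ell}$. Its differences from the summands of \eqref{hajek} are therefore centered and independent over $i$ given $G^{<\ell}$, and each is $O_{L^2}(n^{-1/2})$. Their sum is $O_{L^2}(1)$. For $\ell=1$, apply \eqref{stein} directly to $w_i^1$, with $u=G_i^1$ and $Q=I_d$.
\end{proof}

\subsubsection{A Test for Independence of Neurons}

Two i.i.d.\ vectors have a nonnegative expected inner product. We need a version of this fact that holds in probability and assumes nothing about their law.

\begin{lemma}\label{test}
For i.i.d.\ vectors $Y_1,\dots,Y_n$ in a Euclidean space and $x,K>0$,
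\[
\mathbb P\Big(\sum_{i\ne j}Y_i\cdot Y_j\le-x,\ \ \sum_{i,j}(Y_i\cdot Y_j)^2\le K^2\Big)\le\sqrt{12K/x}.
\]
\end{lemma}

\begin{proof}
By scaling, take $K=1$. On the event all $|Y_i|\le1$, so we may replace $Y_i$ by $Y_i\mathbf 1\{|Y_i|\le1\}$. Let $q$ be the probability after this replacement. Put $\Sigma=\E Y_1Y_1^\top$ and $m=n|\Sigma|$, which we may assume positive.

The variables $Y_i^\top\Sigma Y_i/|\Sigma|$ lie in $[0,1]$, and their sum has mean $m$ and variance at most $m$. On the event this sum is at most $|\sum_iY_iY_i^\top|\le1$. Chebyshev's inequality gives $q\le4/m$ if $m\ge2$, and this bound is trivial otherwise.

Write $\E Y_1=\beta e$ with $\beta\ge0$ and $|e|=1$. Set $\bar Y_i=Y_i-\beta e$ and $\zeta=e\cdot\sum_i\bar Y_i$. Hoeffding's decomposition reads
\[
\sum_{i\neq j}Y_i\cdot Y_j=(n-1)(n\beta^2+2\beta\zeta)+\sum_{i\ne j}\bar Y_i\cdot\bar Y_j\ \ge\ -\zeta^2+\sum_{i\ne j}\bar Y_i\cdot\bar Y_j .
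\]
We have $\E\zeta^2\le m$, and the last sum has second moment at most $2m^2$. Markov's inequality gives $q\le3m/x$. Multiplying the two bounds yields $q^2\le12/x$.
\end{proof}

\subsection{Convergence Properties}

We first prove the positive half of both thresholds.

\begin{thm}\label{positive}
Under Assumption \ref{A1}, for all $n$ and $n^{-1/2}\le\eps\le1$,
\[
\TV(\mu,\gamma)\le C\big(\eps+n^{1/2}\eps^2\big),\qquad\inf_{\nu\in\mathcal R}\TV(\mu,\nu)\le C\big(\eps+n^{1/4}\eps^2\big).
\]
\end{thm}

\begin{proof}
We may assume that $n$ is large and $\eps\le n^{-1/8}$. Put $\tau=\eps^2$. The first bound follows from Proposition \ref{normal} and \eqref{tvsimple}.

For the second, define $\tilde\omega$ from the bottom layer upward by
\[
\tilde G^\ell=G^\ell+\tau\,(X')^\ell\big(G^\ell;\tilde G^{<\ell}\big).
\]
That is, $\bar b^\ell$ in \eqref{rows} is evaluated at the layers already constructed. Then $\tilde\omega=\omega+\tau X'+\tau^2\cdot(\text{tame})$. Propositions \ref{normal} and \ref{layers}, with the first inequality of \eqref{tvsimple}, give
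\[
\TV(\omega_T,\tilde\omega)\le C(\eps+\sqrt n\eps^4).
\]

Fix $\ell\ge2$. Let $b=\bar b^\ell(\tilde G^{<\ell})\in\R^{n\times k}$ and $Q=b^\top b/n$. By polar decomposition there is an orthogonal matrix $A^{\ell-1}$, measurable in the lower layers, with
\[
A^{\ell-1}b/\sqrt n=\begin{pmatrix}Q^{1/2}\\0\end{pmatrix}.
\]
Given $\tilde G^{<\ell}$, the rows of $\tilde G^\ell(A^{\ell-1})^\top$ are i.i.d.\ with the law $\pi_Q$ of
\[
\big(g+\tau Q^{1/2}\chi^\ell(Q^{1/2}g),\ g'\big),\qquad(g,g')\sim N(0,I_k)\otimes N(0,I_{n-k}).
\]
Define $\nu$ by the same sequential construction, with $\pi_Q$ replaced by the deterministic law $\pi_{\E Q}$ in each layer $\ell\ge2$. The expectation $\E Q$ is taken under the law of $\tilde\omega$. Then $\nu\in\mathcal R$. Coupling the layers in order, the distance between $\nu$ and the law of $\tilde\omega$ is at most the sum over $\ell$ of $\E\,\TV(\pi_Q^{\otimes n},\pi_{\E Q}^{\otimes n})$.

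The event $|Q-\E Q|>1$ has probability $O(1/n)$. Off this event, condition on $Q$ and apply \eqref{tvsimple} to an $n\times k$ Gaussian array, viewed as a first block, with the entries of the two square roots as parameters. Since $\|Q^{1/2}-(\E Q)^{1/2}\|_{\op}\le|Q-\E Q|^{1/2}$,
\[
\TV(\pi_Q^{\otimes n},\pi_{\E Q}^{\otimes n})\le C\sqrt n\,\tau\,|Q-\E Q|^{1/2}+C/n .
\]
The entries of $Q$ are tame scalars, so the expectation is at most $Cn^{1/4}\tau+C/n$. As $\sqrt n\eps^4\le n^{1/4}\eps^2$, the theorem follows.
\end{proof}

For the converse we need the data to be nondegenerate. The condition on the inputs holds almost surely if they are drawn independently from an atomless law on the sphere.

\begin{assump}\label{A2}
The inputs are unit vectors with $x_s\ne\pm x_t$ for $s\ne t$, and the labels are not all zero.
\end{assump}

We will compute one Taylor coefficient with the following result.

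\begin{thm}[{Yang \cite[Theorem 2.10]{Yang}}]\label{master}
Fix a recipe that uses (V1)--(V3), with parameters independent of $n$. Attach to each vector a real random variable, denoted by the same letter, as follows. The Gaussian vectors in (V1) become independent standard normals, and coordinatewise functions act on the attached variables. A product $Mv$ becomes
\[
\widehat{Mv}+\sum_qq\ \E\big[\partial v/\partial\widehat{M^\top q}\big],
\]
where the sum runs over the earlier products $M^\top q$, and symmetrically for $M^\top$. The hatted variables are centered and jointly Gaussian, with $\E[\widehat{Mv}\,\widehat{Mv'}]=\E[vv']$. Families belonging to different matrices, with $M$ and $M^\top$ counted as different, are independent of each other and of the variables from (V1). Derivatives are formal, each hatted variable being a separate argument. Then $\langle v,\mathbf 1\rangle\to\E v$ almost surely for every vector $v$ of the recipe.
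\end{thm}

By Lemma \ref{tame}, the convergence holds in every $L^p$. The $L^p$ statement extends to recipes that use (V4), with averages replaced by expectations. Indeed, replacing an average $c$ by its limit $c_\infty$ changes each later scalar by $(c-c_\infty)$ times a tame scalar, so the averages can be replaced one at a time.

Let $\mu^{<L}$ and $\mu^L$ be the laws of $G_T^{<L}$ and $G_T^L$.

\begin{thm}\label{negative}
Under Assumptions \ref{A1} and \ref{A2}, there is $\eps_0>0$ such that, for all $n$ and $n^{-1/2}\le\eps\le\eps_0$,
\[
\TV\big(\mu,\mu^{<L}\otimes\mu^L\big)\ge1-\frac C{n\eps^4},\qquad\inf_{\nu\in\mathcal I}\TV(\mu,\nu)\ge1-\frac{C}{(n\eps^8)^{1/5}} .
\]
\end{thm}

\begin{proof}
We may assume that $n$ is large. At $\eps=0$ the tame scalars $r_t$ satisfy
\[
r_t=\eta_t\Big(y_t-\sum_{s<t}r_s\nabla F_s\cdot\nabla F_t/n\Big),
\]
and they converge to constants $\rho^0_t$. Hence $\bar r=\rho^0+O(\eps)+o(1)$, where $o(1)$ tends to zero with $n$, uniformly in $\eps$. The first nonzero label gives a nonzero $\rho^0_t$. Let $*$ be the last index with $\rho^0_*\neq0$.

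The next lemma transfers a computation at fixed $\eps$ to values of $\eps$ that shrink with $n$.

\begin{lemma}\label{transfer}
Let $S(\omega)$ be a tame scalar, and put $e_n(\eps,\rho)=\E S(\Phi_{\eps,\rho})$. Suppose that its Taylor coefficients in $\eps$ of order less than $k$ vanish for all $n$ and $\rho$, and that $e(\eps)=\lim_ne_n(\eps,\rho^0)$ exists for small $\eps$. Then $c_k=\lim_{\eps\to0}\eps^{-k}e(\eps)$ exists, and
\[
S(\omega_T)=\eps^k\big(c_k+O(\eps)+o(1)\big)+O_{L^2}(n^{-1/2}),
\]
where the terms in parentheses are deterministic. The same holds for a function of two independent runs.
\end{lemma}

\begin{proof}
Replacing $r$ by $\bar r$ changes $S(\omega_T)$ by a sum of terms $(r_t-\bar r_t)\cdot(\text{tame scalar})$. With Lemma \ref{tame}(c), this gives $S(\omega_T)=e_n(\eps,\bar r)+O_{L^2}(n^{-1/2})$. All derivatives of $e_n$ are bounded uniformly in $n$. Thus $e_n(\eps,\rho)=\eps^k(c_{k,n}(\rho)+O(\eps))$, with $c_{k,n}$ uniformly Lipschitz on bounded sets. Letting $n\to\infty$ and then $\eps\to0$ shows that $c_k$ exists and that $c_{k,n}(\rho^0)\to c_k$. Now use $\bar r=\rho^0+O(\eps)+o(1)$.
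\end{proof}

\emph{The statistics.} Let $(h_t^\ell)_{t\le T}\sim N(0,\Sigma^\ell)$ be the limiting preactivations at initialization, so that $\Sigma^1_{st}=x_s\cdot x_t$ and $\Sigma^{\ell+1}_{st}=\E[\phi(h_s^\ell)\phi(h_t^\ell)]$. Suppose $\Sigma^\ell$ has constant diagonal $\sigma^2>0$ and correlations $|\varrho_{st}|<1$ for $s\ne t$, as it does for $\ell=1$. Let $\phi_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis for $N(0,\sigma^2)$. Infinitely many are nonzero, and $\Sigma^{\ell+1}_{st}=\sum_k\phi_k^2\varrho_{st}^k$. The matrices $(\varrho_{st}^k)$ are positive semidefinite and tend to the identity. So $\Sigma^{\ell+1}$ is positive definite, and the supposition holds at every level.

At level $L-1$ there is a polynomial $p$ such that, for all $t$,
\begin{equation}\label{poly}
\E\,p(h_*^{L-1})=0,\qquad\E[p(h_*^{L-1})\phi(h_t^{L-1})]=0,\qquad\E[p'(h_*^{L-1})\phi'(h_t^{L-1})]=\mathbf 1\{t=*\}.
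\end{equation}
Indeed, on the $k$th Hermite polynomial, $k\ge1$, these functionals take the values $0$, $\phi_k\varrho_{*t}^k$ and $\sigma^{-2}k\phi_k\varrho_{*t}^{k-1}$. The last one equals $\sigma^{-2}k\phi_k$ for $t=*$, and all the others are $O(|\phi_k|)$. So it is not a linear combination of the others.

Define the following functions of the hidden weights, where $\lambda\in(0,1]$ will be fixed later:
\[
b=p(h^{L-1}(x_*)),\qquad u=W^Lb,\qquad\psi=\big(u^2-\langle b,b\rangle\big)\,(\phi'\phi'')(h^L(x_*))+\lambda u .
\]
Let $Z$ have columns $b,z^{L-1}(x_1),\dots,z^{L-1}(x_T)$. Put $Q=Z^\top Z/n$ and
\[
P=(\det Q)I-Z\operatorname{adj}(Q)Z^\top/n .
\]
This is $\det Q$ times the projection onto the orthogonal complement of the columns of $Z$. With $Y_i=\psi_iP^{1/2}W_i^L$, set
\[
S=\frac1n\sum_{i\ne j}Y_i\cdot Y_j,\qquad R=\frac1n\sum_{i,j}(Y_i\cdot Y_j)^2,\qquad S'=\langle u,u\rangle-\langle b,b\rangle .
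\]
These scalars are tame. To see this, let $N=\operatorname{diag}(\psi)W^LPW^{L\top}\operatorname{diag}(\psi)$ and let $g$ be a fresh Gaussian vector. Then $S=\langle\mathbf 1,N\mathbf 1\rangle-\E_g\langle g,Ng\rangle$ and $R=\E_g\langle Ng,Ng\rangle$.

Each $Y_i$ is the same function of $(G_i^L,G^{<L})$. Under $\gamma$ and given $G^{<L}$, the vector $P^{1/2}W_i^L$ is centered and independent of $Z^\top W_i^L$, which determines $\psi_i$. So $\E[Y_i\mid G^{<L}]=0$. It follows that $\E S=0$. It also follows that $\E[SH]=0$, since each summand of $H$ involves only one row of $G^L$. Odd Taylor coefficients vanish by \eqref{parity}. Thus $S$ meets the vanishing condition of Lemma \ref{transfer} with $k=4$. Similarly, $S'$ meets it with $k=2$, both for one run and when $W^L$ and $b$ come from independent runs.

\begin{lemma}\label{coeff}
If $\lambda$ is small enough, then $c_4<0$ for $S$. For $S'$ we have $c_2>0$ in one run, and $c_2=0$ when $W^L$ and $b$ come from independent runs.
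\end{lemma}

\begin{proof}
Apply Theorem \ref{master} to $\Phi_{\eps,\rho}$ with $\rho=\rho^0$ and fixed $\eps$. By \eqref{price} and induction along the recipe, all coefficients, covariances and expectations are smooth functions of $\eps\in[-1,1]$. Each therefore differs from its value at $\eps=0$ by $O(\eps)$.

\emph{Forward pass.} Let $h^\ell_{t|k}$ and $z^\ell_{t|k}$ be the preactivation and activation of $x_t$ after $k$ steps. Let $q_t^\ell=\partial F_t/\partial h^\ell$, evaluated after $t-1$ steps. For $\ell<L$, let $\hat g_t^\ell$ be the hatted variable of $W^{\ell+1\,\top}q_t^{\ell+1}$. After $k$ steps,
\begin{equation}\label{update}
W_k^{\ell+1}=W^{\ell+1}+\frac\eps n\sum_{s\le k}\rho_s\,q_s^{\ell+1}\,(z^\ell_{s|s-1})^\top .
\end{equation}
For a function $v$ of the layer $\ell$ preactivations at that time, Theorem \ref{master} gives
\begin{equation}\label{se}
W_k^{\ell+1}v=\widehat{W^{\ell+1}v}+\sum_{s\le k}\Big(\eps\rho_s\E[z^\ell_{s|s-1}v]+\E\frac{\partial v}{\partial\hat g_s^\ell}\Big)q_s^{\ell+1}.
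\end{equation}
Define $\Theta^1=\Sigma^1$ and $\Theta^{\ell+1}_{st}=\Sigma^{\ell+1}_{st}+\Theta^\ell_{st}\E[\phi'(h^\ell_s)\phi'(h^\ell_t)]$, so that $\Theta^\ell_{tt}>0$. We claim that
\begin{equation}\label{resp}
h^\ell_{t|k}=\hat h^\ell_{t|k}+\eps\sum_{s\le k}\big(\rho_s\Theta^\ell_{st}+O(\eps)\big)q_s^\ell,\qquad
\frac{\partial h^\ell_{t|k}}{\partial\hat g^\ell_s}=\eps\rho_s\mathbf 1\{s\le k\}\Theta^\ell_{st}\,\phi'(\hat h^\ell_{s|s-1})+O(\eps^2).
\end{equation}
Here $\hat h$ is the Gaussian part and the first error is deterministic. The second formula is for $\ell<L$, and its error is in every $L^p$. The first formula is exact for $\ell=1$. At any level it implies the second, because $\partial q^\ell_{s'}/\partial\hat g_s^\ell=\mathbf 1\{s=s'\}\phi'(\hat h^\ell_{s|s-1})$ at $\eps=0$. The second formula and \eqref{se} give the first at level $\ell+1$. This proves the claim.

Write $q_s=q_s^L$, and evaluate $b,u,\psi$ after $T$ steps. By \eqref{poly}, \eqref{se} and \eqref{resp},
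\[
u=\hat u+\eps\zeta,\qquad\zeta=\sum_s\big(\kappa_*\mathbf 1\{s=*\}+O(\eps)\big)q_s,\qquad\kappa_*=\rho_*\Theta^{L-1}_{**}\ne0 .
\]
The Gaussian $\hat u$ has variance $\E b^2$, is independent of $a$, and has covariance $O(\eps)$ with every $\hat h^L_{t|k}$.

Call a variable $V$ regular if it is a polynomially smooth function of $a$ and the $\hat h^L_{t|k}$, depending smoothly on $\eps$. For such $V$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\E[\hat uV]=O(\eps),\qquad\E[(u^2-\E b^2)V]=O(\eps^2).
\end{equation}
The first bound improves to $O(\eps^2)$ if $V$ is odd in $a$ at $\eps=0$. Note that $q_s$ is regular and equals $a\phi'(\hat h^L_{s|s-1})$ at $\eps=0$.

\emph{The statistic $S'$.} Put $m_1=\E\phi'(h_*^L)^2>0$. Then
\[
\E u^2-\E b^2=2\eps\E[\hat u\zeta]+\eps^2\E\zeta^2=\eps^2\kappa_*^2m_1+O(\eps^3).
\]
If $b$ comes from an independent run, the derivative term in \eqref{se} vanishes. Also $\E[z^{L-1}_{t|k}b]=\E z^{L-1}_{t|k}\,\E b=O(\eps)$ by \eqref{poly}. So $u=\hat u+\eps^2V$ with $V$ regular, and $\E u^2-\E b^2=O(\eps^3)$. This proves both claims about $S'$.

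\emph{Backward pass.} Write $\partial_t=\partial/\partial\hat h^L_{t|t-1}$, and set
\[
\beta_s=\E[\psi q_s],\qquad\alpha_t=\eps\rho_t\beta_t+\E\,\partial_t\psi .
\]
By \eqref{ibp} and its improvement for odd variables,
\begin{equation}\label{beta}
\beta_s=\lambda\eps\kappa_*\E[\phi'(h^L_*)\phi'(h^L_s)]+O(\eps^2).
\end{equation}
Let $\Xi=(\phi'\phi'')(h^L_{*|T})$. Then
\[
\partial_t\psi=2\eps\,u\,\Xi\,\partial_t\zeta+(u^2-\E b^2)\,\partial_t\Xi+\lambda\eps\,\partial_t\zeta .
\]
By \eqref{resp}, $\partial_t\Xi$ is $\eps$ times a regular variable, so the middle term has mean $O(\eps^3)$. At $\eps=0$ we have $\partial_t\zeta=\kappa_*\mathbf 1\{t=*\}\,a\phi''(\hat h^L_{*|*-1})$, which is odd in $a$. Hence the last term has mean $O(\lambda\eps^2)$, and
\[
\E[u\,\Xi\,\partial_t\zeta]=\eps\E[\zeta\,\Xi\,\partial_t\zeta]+O(\eps^2)=\eps\kappa_*^2m_2\mathbf 1\{t=*\}+O(\eps^2).
\]
Here $m_2=\E(\phi'\phi'')(h^L_*)^2$, which is positive because $\phi$ is not affine. Therefore
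\begin{equation}\label{alpha}
\alpha_t=2\eps^2\kappa_*^2m_2\mathbf 1\{t=*\}+O(\lambda\eps^2)+O(\eps^3).
\end{equation}

By \eqref{update} and Theorem \ref{master}, up to a linear combination of $b$ and the $z^{L-1}_{t|T}$, the vector $W_T^{L\top}\psi$ becomes
\[
\hat g+\Delta,\qquad\Delta=\sum_t\alpha_t\big(z^{L-1}_{t|t-1}-z^{L-1}_{t|T}\big).
\]
The Gaussian $\hat g$ satisfies $\E\hat g^2=\E\psi^2$ and $\E[\hat g\,\hat g_s^{L-1}]=\beta_s$. The second moment of each difference in $\Delta$ is smooth, nonnegative and zero at $\eps=0$, so it is $O(\eps^2)$. Thus $\E\Delta^2=O(\eps^6)$.

\emph{The statistic $S$.} At the trained weights,
\[
S=\langle W_T^{L\top}\psi,PW_T^{L\top}\psi\rangle-\frac1n\sum_i\psi_i^2\,W^L_{T,i}\cdot PW^L_{T,i}.
\]
By \eqref{update} and Lemma \ref{tame}, $W^L_{T,i}\cdot PW^L_{T,i}=\det Q+O_{L^p}(n^{-1/2})$. Let $D(\eps)$ be the limit of $\det Q$. By \eqref{poly}, $D(0)=\E[b^2]\det\Sigma^L>0$. Let $\Pi$ be the $L^2$ projection onto the orthogonal complement of $b$ and the $z^{L-1}_{t|T}$. Then
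\[
e(\eps)=D(\eps)\big(\|\Pi(\hat g+\Delta)\|_2^2-\E\psi^2\big)\le D(\eps)\big(2\E[\hat g\Delta]+O(\eps^6)\big).
\]
Put $\Gamma_{st}=\Theta^{L-1}_{st}\E[\phi'(h_s^{L-1})\phi'(h_t^{L-1})]$. Integration by parts and \eqref{resp} give
\[
\E[\hat g\Delta]=\sum_s\beta_s\,\E\frac{\partial\Delta}{\partial\hat g_s^{L-1}}=-\eps\sum_{t\le s}\alpha_t\beta_s\rho_s\Gamma_{st}+O(\eps^5).
\]
Insert \eqref{beta} and \eqref{alpha}, and recall that $\rho_s=0$ for $s>*$. We obtain
\[
\E[\hat g\Delta]=\eps^4\big(-2\lambda\,\kappa_*^3\rho_*\,m_1m_2\Gamma_{**}+O(\lambda^2)\big)+O(\eps^5).
\]
Since $\kappa_*^3\rho_*=\rho_*^4(\Theta^{L-1}_{**})^3>0$ and $\Gamma_{**}>0$, the coefficient is negative for small $\lambda$.
\end{proof}

We return to the theorem and fix such a $\lambda$. By Lemmas \ref{transfer} and \ref{coeff}, there are $c,\eps_0>0$ for which the following two statements hold when $\eps\le\eps_0$ and $n$ is large.

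First, under $\mu$ and under $\mu^{<L}\otimes\mu^L$, the statistic $S'$ lies within $O_{L^2}(n^{-1/2})$ of two numbers that differ by at least $c\eps^2$. Chebyshev's inequality gives the first bound.

Second, $\mu(S>-c\eps^4)\le C/(n\eps^8)$. Consider the event $\mathcal A=\{S\le-c\eps^4,\ R\le M^2\}$. Since $R(\omega_T)$ is tame,
\[
\mu(\mathcal A)\ge1-\frac C{n\eps^8}-\frac C{M^2}.
\]
Under any $\nu\in\mathcal I$, the $Y_i$ are i.i.d.\ given $G^{<L}$. Lemma \ref{test}, applied conditionally with $x=cn\eps^4$ and $K=M\sqrt n$, gives
\[
\nu(\mathcal A)\le C\Big(\frac M{\sqrt n\eps^4}\Big)^{1/2}.
\]
The choice $M=(n\eps^8)^{1/10}$ proves the second bound when $n\eps^8\ge1$. Otherwise that bound is trivial.
\end{proof}

Total variation is a demanding distance, and one might hope that trained weights are at least close to a rainbow network. Under the maximal update scaling they are not. Note that the weight matrices themselves have operator norm of order $\sqrt n$.

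\begin{cor}
Under Assumptions \ref{A1} and \ref{A2}, fix $\eps\in(0,\eps_0]$. There is $c_\eps>0$ such that, uniformly over $\nu\in\mathcal I$ and over all couplings of $\omega_T$ with $\omega'\sim\nu$,
\[
\mathbb P\Big(\max_{\ell\le L}\|G_T^\ell-G'^{\,\ell}\|_{\op}\le c_\eps\sqrt n\Big)\longrightarrow0\qquad(n\to\infty).
\]
\end{cor}

\begin{proof}
Constants in this proof may depend on $\eps$. The statistic $S$ is a function of $(\psi,W^L,P)$. It is Lipschitz on bounded sets, uniformly in $n$, for the norm $\langle\psi,\psi\rangle^{1/2}$ and the operator norms.

With probability tending to one under $\mu$, we have $S\le-c\eps^4$, and any fixed list of tame scalars is bounded by a constant. So is $\max_\ell\|G_T^\ell\|_{\op}/\sqrt n$, by the usual bound for Gaussian matrices and because $\theta_T-\theta_0$ is a tame field.

In the formula for $\psi$, clip $u$ to $[-M,M]$. In the definition of $b$, clip the argument of $p$ to $[-M',M']$. Denote the resulting statistics by $\tilde S$ and $\tilde R$. The bounds on empirical moments allow us to choose first $M$ and then $M'$ so that $\tilde S(\omega_T)\le-c\eps^4/2$ with probability tending to one.

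By Assumption \ref{A1} and the clipping, $\tilde S$ is Lipschitz on bounded sets for the norm $\max_\ell\|G^\ell\|_{\op}/\sqrt n$. On such sets the clipped $\psi$ has bounded entries, so $\tilde R$ is bounded. Choose $c_\eps$ small. Apart from an event of vanishing probability that depends only on $\omega_T$, the event in the statement then forces
\[
\tilde S(\omega')\le-c\eps^4/4,\qquad\tilde R(\omega')\le C .
\]
The clipped vectors $Y_i$ are still conditionally i.i.d.\ under $\nu$. By Lemma \ref{test}, this has probability $O(n^{-1/4})$.
\end{proof}

\end{document}
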